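# Approximation Ratios of Diversified Batch Selection on Random Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection accelerates training by keeping a fraction $\rho$ of each batch. Diversified Batch Selection (DivBS) looks for the subset whose gradients span as much as possible of the batch gradient. Known approximation guarantees for this objective depend on how well conditioned the gradients are. We ask what can be guaranteed using only the fact that the batch is random. The gradients are i.i.d. from an arbitrary distribution, with no assumption on dimension, moments or conditioning. The exact greedy algorithm turns out to have no guarantee, while DivBS, introduced as a shortcut for it, has ratio $\rho+O(\rho^2)$. A few seed samples and one normalization raise the ratio to $(2-o(1))\sqrt\rho$ as $\rho\to0$, at the same order of cost. This is optimal, including the constant: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm exceeds $2\sqrt{\rho(1-\rho)}$ for $\rho<1/2$.

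## 1 Introduction

Much of the cost of training goes to samples that repeat one another. Hong et al. (2024) address this by scoring a subset as a whole, through the projection of the batch gradient onto the span of the selected gradients. They give an exact greedy algorithm, for which they state a $1-e^{-1}$ guarantee, and a faster version, DivBS, which they use in their experiments.

The stated guarantee rests on submodularity, which projection objectives are known to lack (Das & Kempe, 2011). The standard replacement, weak submodularity, gives ratios that can vanish when gradients are nearly dependent. Redundant batches are therefore the ones about which the theory says least.

The problem has three features that general subset selection does not. The target is the *sum* of the candidates, the candidates are *random*, and the budget is a *fixed fraction* of their number. We show that these features alone give a constant approximation ratio. Our contributions are as follows:

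- We prove that DivBS has a guarantee for every gradient distribution, with ratio $\rho+O(\rho^2)$. At the default budget of 10%, the ratio lies between $0.104$ and $0.110$. The exact greedy algorithm has ratio zero.
- We give a modification of DivBS whose ratio is $(2-o(1))\sqrt\rho$ as $\rho\to0$.
- We prove a matching hardness result that holds for i.i.d. batches. In particular, at a 10% budget no efficient algorithm guarantees $1-e^{-1}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Background: Diversified Batch Selection

A batch has selection features $u_1,\dots,u_n\in\mathbb R^d$, with sum $\sigma$. The budget is $k=\lfloor\rho n\rfloor$ for a fixed $\rho\in(0,1)$. Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{u_i:i\in S\}$, and put
$$v(S)=\|P_S\sigma\|,\qquad v^*=\max_{|S|\le k}v(S).$$

The orthogonalized representativeness of Hong et al. is $r(S)=\sqrt{\operatorname{rank}S}\;v(S)$, by their Proposition 3.1. Any set can be pruned and padded to the largest feasible rank without lowering $v$. Hence $r(S)/\max r\le v(S)/v^*$, with equality for sets of that rank. We work with $v$. Our upper bounds apply to $r$ directly, and our lower bounds apply after padding.

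Let $S_t$ be the first $t$ selected samples. Write $y_t=\sigma-P_{S_t}\sigma$ and $R_t=\|y_t\|^2$. Let $i_t$ be the next selection, and $a_t$ the squared distance of $u_{i_t}$ from the current span. Then
$$R_t-R_{t+1}=\frac{\langle u_{i_t},y_t\rangle^2}{a_t},\qquad R_t=\sum_{i\notin S_t}\langle u_i,y_t\rangle.\tag{1}$$

**Greedy** (Algorithm 1 of Hong et al.) maximizes the gain $R_t-R_{t+1}$. It is forward regression. **DivBS** (their Algorithm 2) maximizes $|\langle u_i,y_t\rangle|$. It is orthogonal matching pursuit without normalization. A run may stop when $y_t=0$, since it is then optimal for $v$.

## 3 Analysis: Selection from a Random Batch

### 3.1 Motivation

In our examples, a *fresh vector* $f$ is drawn uniformly from $n^3$ orthonormal vectors that are orthogonal to everything else. With probability tending to one, the fresh vectors in a batch are distinct.

**Proposition 3.1.** *There are distributions for which, with probability $e^{-2}-o(1)$ over an i.i.d. batch, Greedy returns $S$ with $v(S)\le v^*/(2\sqrt n)$.*

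*Proof.* Draw each of $e_0\pm2n\,e_1$ with probability $1/n$, and otherwise draw $f/n$. Suppose each of the two special vectors occurs exactly once. Together they span $e_0$, so $v^*\ge2$. Until one is selected, each has gain $4/(1+4n^2)$, while every unselected small vector has gain $1/n^2$. Greedy therefore takes only small vectors, and $v(S)=\sqrt k/n$. ∎

This is an i.i.d. form of the familiar suppressor-variable example. It shows that Propositions 3.2 and 3.3 of Hong et al. do not hold as stated. In case (2b) of their submodularity proof, $e_k$ is orthogonalized against $e_j$, so $E\cup\{e_k\}$ need not span the features of $S\cup\{k\}$.

The example works through cancellation. Our starting point is that cancellation in an i.i.d. sum is confined, with high probability, to $o(n)$ samples and $o(n)$ directions. A budget of $\rho n$ can pay for all of them.

### 3.2 Objective

**Definition 3.2.** The *random-batch ratio* $\alpha_{\mathcal A}(\rho)$ of an algorithm $\mathcal A$ is the supremum of the $\alpha$ with the following property. For every sequence of distributions $\nu_n$ on spaces $\mathbb R^{d_n}$, the output $S$ on $n$ independent samples from $\nu_n$ satisfies
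$$\Pr\{v(S)\ge\alpha v^*\}\to1.$$

The distribution may depend on $n$, so the guarantee is uniform over distributions. Every distribution arises from last-layer gradients: the loss $\frac12(\theta^\top x+1)^2$ has gradient $x$ at $\theta=0$. By Proposition 3.1, $\alpha_{\rm Greedy}(\rho)=0$ for all $\rho$.

### 3.3 Optimization

**The ratio of DivBS.** Put $\ell=\log\frac1{1-\rho}$.

**Theorem 3.3.** *For every $\rho\in(0,1)$,*
$$\frac{\ell}{\sqrt{1+\ell^2}}\ \le\ \alpha_{\rm DivBS}(\rho)\ \le\ \frac{2\rho}{1-\rho+\sqrt{(1-\rho)^2+4\rho^2}}.$$
*Both sides are $\rho+O(\rho^2)$. The lower bound holds even with $\|\sigma\|$ in place of $v^*$.*

Thus a $1-e^{-1}$ guarantee for DivBS is false for $\rho\le0.5$ and true for $\rho\ge0.56$. The proof is in Appendices B.2 and B.3. With a second moment, the lower bound has an elementary counterpart at every batch size.

**Proposition 3.4.** *Suppose $\mathbb E\|u_1\|^2<\infty$, and let $\ell_n=\sum_{t=0}^{k-1}(n-t)^{-1}$. Then DivBS satisfies*
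$$\mathbb E\,v(S)^2\ge\frac{\ell_n^2}{1+\ell_n^2}\,\mathbb E\|\sigma\|^2.$$

**The limit for efficient algorithms.** Randomness of the batch does not make the problem easy.

**Theorem 3.5.** *Let $\rho\in(0,\frac12)$ be rational. If a randomized polynomial-time algorithm has random-batch ratio greater than $2\sqrt{\rho(1-\rho)}$ on rational features, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The difficulty is that sampling can delete part of a planted solution, while sampling enough to keep every vector makes the budget large enough to select them all. Appendix B.6 resolves this by replacing each vector of a hard instance with a subspace.

### 3.4 Realization

DivBS loses because long vectors can have high scores and small gains. Normalization corrects this, but exposes the algorithm to the example of Proposition 3.1. Seeding protects against that example.

> **Algorithm: Normalized DivBS (NDivBS)**
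>
> 1. Let $h=\lceil n/\log n\rceil$. Select as *seeds* the samples $1,\dots,h$ and the $h$ samples farthest from $u_1$.
> 2. Compute once the distance $\omega_i$ of each $u_i$ from the span of the seeds.
> 3. While $t<k$ and $y_t\ne0$, select the $i$ that maximizes $|\langle u_i,y_t\rangle|/\omega_i$ among those with $\omega_i>0$.

Like DivBS, this uses $O(nkd)$ arithmetic operations.

**Theorem 3.6.**

*(a) For every $\rho$, $\ \alpha_{\rm NDivBS}(\rho)\ge\sqrt{\ell/(1+\ell)}$.*

*(b) As $\rho\to0$,*
$$\alpha_{\rm NDivBS}(\rho)\ge2\sqrt\rho\,\Big(1-O\big((\rho\log\tfrac1\rho)^{1/10}\big)\Big).$$

Together with Theorem 3.5, this shows that **the optimal polynomial-time ratio is $(2+o(1))\sqrt\rho$**, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For comparison, let *Seeded Uniform* take the same seeds and fill the budget with the lowest unused indices.

**Proposition 3.7.** *Seeded Uniform has random-batch ratio exactly $\sqrt\rho$.*

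The proofs are in Appendices B.4 and B.5.

### 3.5 Discussion

The constant 2 has a short explanation. Write $\sigma\approx b+\xi$, where $\xi$ is sampling noise and $b$ is nearly orthogonal to it. Normalized selection obtains about $\sqrt\rho\,(\|b\|^2+\|\xi\|^2)/\|\xi\|$, which is at least $2\sqrt\rho\,\|b\|$. The main work is to show that, unless the algorithm already does better, *no* subset captures much of $\xi$. The optimum is then at most about $\|b\|$.

Table 1 evaluates the explicit bounds at the budgets used by Hong et al. At all three, DivBS has a smaller worst-case ratio than Seeded Uniform.

**Table 1.** Random-batch ratios. The last row assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Budget ratio | 10% | 20% | 30% |
|---|---|---|---|
| Greedy | 0 | 0 | 0 |
| DivBS | 0.104–0.110 | 0.217–0.237 | 0.335–0.370 |
| NDivBS | ≥ 0.308 | ≥ 0.427 | ≥ 0.512 |
| Seeded Uniform | 0.316 | 0.447 | 0.548 |
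| Any efficient algorithm | ≤ 0.600 | ≤ 0.800 | ≤ 0.917 |

## 4 Related Work

**Subset selection.** Das & Kempe (2011) prove that forward regression attains a $1-e^{-\gamma}$ fraction of the optimal $v^2$, where the submodularity ratio $\gamma$ is bounded below by a sparse eigenvalue. Elenberg et al. (2018) extend this to other losses, and Neagu et al. (2026) give recent refinements using curvature. Zhang et al. (2015) give counterexamples and angle-dependent bounds for projection maximization. By Proposition 3.1, no bound for forward regression can be uniform over distributions. To our knowledge, ours are the first ratios for this objective that depend only on the budget. The hardness results of Natarajan (1995) and Foster et al. (2015) concern adversarial dictionaries and targets, and give no threshold for i.i.d. batches.

**Greedy approximation.** Our recursion for $1/R_t$ is that of DeVore & Temlyakov (1996). Li & Siegel (2024) and Karvonen & Santin (2026) sharpen it by bounding products of Gram–Schmidt lengths through volumes, an idea we also use. These works bound the residual in absolute terms. A ratio requires comparing that bound with $\|\sigma\|$, and the constant 2 also requires an upper bound on $v^*$.

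**Gradient matching.** Killamsetty et al. (2021) select data by orthogonal matching pursuit with a weak-submodularity guarantee. Chen et al. (2026) study i.i.d. batches and observe that matching the batch gradient credits each sample with its own noise. The same diagonal term prevents cancellation in our analysis. Their approximation guarantee is again of the form $1-e^{-\gamma}$.

## 5 Conclusion

For the DivBS objective, randomness of the batch can replace all conditioning assumptions. At small budgets DivBS guarantees a fraction of about $\rho$ of the optimum. Its seeded and normalized version guarantees about $2\sqrt\rho$, which is the limit for efficient algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## A Notations

We write $L=\log n$ and $R_0=\|\sigma\|^2$. Limits are taken as $n\to\infty$ with $\rho$ fixed, and "w.h.p." means with probability $1-o(1)$. Estimates on random quantities below hold w.h.p. The error probabilities in Lemmas B.1 and B.2 are uniform over distributions, so the lemmas can be applied conditionally. We use that $0\preceq X\preceq Y$ implies $\|X\|_F\le\|Y\|_F$.

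## B Technical Details

### B.1 Two Lemmas on Cancellation

Choose $\tau\ge0$ with
$$\Pr\{\|u_1-u_2\|>\tau\}\le L^{-2}\le\Pr\{\|u_1-u_2\|\ge\tau\}.$$
Call a sample *far* if its distance from $u_1$ exceeds $\tau$.

**Lemma B.1.** *W.h.p., at most $n/L$ samples are far, the probability of being far given $u_1$ is at most $1/L$, and $R_0\ge\tau^2n/L^4$.*

*Proof.* The first two claims follow from Markov's inequality. For the third, we may scale to $\tau=1$. We follow Esseen (1966).

Let $T=\sqrt n/L^2$, let $\varphi$ be the characteristic function of $u_1$, and let $G$ be a standard Gaussian vector. Then
$$\Pr\{\|\sigma\|\le T\}\le e^{1/2}\,\mathbb Ee^{-\|\sigma\|^2/2T^2}\le e^{1/2}\,\mathbb E|\varphi(G/T)|^n.$$
Let $\Delta$ be $u_1-u_2$ conditioned on having norm at least 1. Since $1-|\varphi(t)|^2\ge L^{-2}\,\mathbb E(1-\cos\langle t,\Delta\rangle)$, Jensen's inequality gives
$$|\varphi(t)|^n\le\mathbb E_\Delta\exp\Big(-\frac n{2L^2}\big(1-\cos\langle t,\Delta\rangle\big)\Big).$$
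For fixed $\Delta$, the variable $\langle G,\Delta\rangle/T$ is Gaussian with standard deviation at least $1/T$. Its density modulo $2\pi$ is therefore at most $1+T$. Also $\int_{-\pi}^{\pi}e^{-n(1-\cos x)/2L^2}dx=O(L/\sqrt n)$. The probability is thus $O((1+T)L/\sqrt n)=O(1/L)$. ∎

If $\tau=0$, then w.h.p. the batch has rank at most $n/L+1$ and is spanned by the seeds. In that case DivBS and both seeded algorithms reach zero residual. **In the lower-bound proofs we therefore scale to $\tau=1$.** Every $O(n^{9/10})$ term is then $o(R_0)$.

Call i.i.d. vectors $x_1,\dots,x_m$, with $m\le n$, *flat* if $\|x_i\|\le1$ and $C=\mathbb Ex_ix_i^\top$ satisfies $\|C\|_F=O(n^{-1/4})$. A fixed linear contraction preserves flatness.

**Lemma B.2.** *Let the $x_i$ be flat, let $\xi=\sum_i(x_i-\mathbb Ex_i)$, and let $b$ be any fixed vector. W.h.p.:*

1. *Both $\|\xi\|^2$ and $\sum_i\|x_i\|^2$ equal $m\operatorname{tr}C+O(n^{4/5})$.*
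2. *$|\langle b,\xi\rangle|\le n^{2/5}\|b\|$, and $\|b\|^2+\|\xi\|^2\le(1+o(1))\|b+\xi\|^2+O(n^{9/10})$.*
3. *If $\|x_i\|^2\le\lambda$ almost surely, then $\|\sum_ix_ix_i^\top-mC\|_F^2\le m\lambda^2+O(n^{4/5})$.*

*Proof.* The off-diagonal part of $\|\xi\|^2$ has mean zero and variance at most $2m^2\|C\|_F^2=O(n^{3/2})$. The diagonal part has mean $m\operatorname{tr}C-m\|\mathbb Ex_i\|^2$, and $\|\mathbb Ex_i\|^2\le\|C\|_F$. The diagonal part and $\sum_i\|x_i\|^2$ both have variance $O(n)$. Chebyshev's inequality gives part 1.

For part 2, use $\mathbb E\langle b,\xi\rangle^2=O(n^{3/4})\|b\|^2$, and then $2n^{2/5}\|b\|\le n^{-1/10}\|b\|^2+n^{9/10}$.

For part 3, view the matrices $x_ix_i^\top$ as vectors. Their second-moment operator has squared Frobenius norm $\mathbb E\langle x_1,x_2\rangle^4\le\mathbb E\langle x_1,x_2\rangle^2=\|C\|_F^2$. They are therefore flat, and part 1 applies. ∎

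### B.2 Proof of Proposition 3.4 and the Lower Bound in Theorem 3.3

Suppose $R_k>0$, since otherwise the residual bounds below are trivial. By (1), DivBS has $|\langle u_{i_t},y_t\rangle|\ge R_t/(n-t)$. Hence
$$\frac1{R_{t+1}}-\frac1{R_t}\ge\frac{R_t-R_{t+1}}{R_t^2}\ge\frac1{(n-t)^2a_t}.$$
By Cauchy–Schwarz, every nonempty set $\mathcal G$ of steps satisfies
$$\frac1{R_k}\ge\frac1{R_0}+\frac{\big(\sum_{t\in\mathcal G}(n-t)^{-1}\big)^2}{\sum_{t\in\mathcal G}a_t}.\tag{2}$$

Taking all steps gives $R_k\le(1/R_0+\ell_n^2/U)^{-1}$, where $U=\sum_i\|u_i\|^2$. This bound is concave and increasing in $(R_0,U)$, and $\mathbb EU\le\mathbb ER_0$. Jensen's inequality proves Proposition 3.4.

For the theorem, it suffices to find w.h.p. a set $\mathcal G$ with
$$|\mathcal G|=k-o(n),\qquad\sum_{t\in\mathcal G}a_t\le(1+o(1))R_0.\tag{3}$$
Indeed, (2) then gives $R_k\le R_0/(1+\ell^2-o(1))$, and $v(S)^2=R_0-R_k$.

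**Removing a few directions.** Let $\mathcal I$ consist of the indices $i\ge2$ that are not far. Condition on $\mathcal I$ and on all samples outside it. The vectors $u_i-u_1$, $i\in\mathcal I$, are then i.i.d. in the unit ball.

Let $\Pi$ project onto the top $s=\lceil\sqrt n\rceil$ eigenvectors of their second-moment matrix, or onto the whole space if $d<s$. Put $w_i=(\mathrm{Id}-\Pi)(u_i-u_1)$. The remaining eigenvalues are at most $1/s$ and sum to at most 1, so the $w_i$ are flat. Applying Lemma B.2 to $(\mathrm{Id}-\Pi)\sigma$ gives
$$\sum_{i\in\mathcal I}\|w_i\|^2\le(1+o(1))R_0.\tag{4}$$

**These directions affect few steps.** Let $j$ be the first selected index in $\mathcal I$, and put $\varepsilon=n^{-1/4}$. Let $\mathcal B$ be the set of later steps with $i_t\in\mathcal I$ and
$$a_t>(1+\varepsilon)\big(\|w_{i_t}\|^2+\varepsilon\big).$$
Let $V=\operatorname{range}\Pi+\operatorname{span}(u_j-u_1)$. For $t\in\mathcal B$, the component of $u_{i_t}-u_j$ in $V$ has norm at most 2. Its component in $V^\perp$ has norm at most $\|w_{i_t}\|$. Collect these components as the columns of $Z$ and $W$.

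Each $a_t$ is at most the squared distance of $u_{i_t}-u_j$ from the span of the earlier such differences. Therefore
$$\begin{aligned}\prod_{t\in\mathcal B}a_t&\le\det(W^\top W+Z^\top Z)\\&\le\det(W^\top W+\varepsilon\,\mathrm{Id})\,\det(\mathrm{Id}+ZZ^\top/\varepsilon)\\&\le(1+4n/\varepsilon)^{s+1}\prod_{t\in\mathcal B}\big(\|w_{i_t}\|^2+\varepsilon\big).\end{aligned}$$
The last step uses Hadamard's inequality and $\operatorname{rank}Z\le s+1$. It follows that $(1+\varepsilon)^{|\mathcal B|}\le(1+4n/\varepsilon)^{s+1}$, so $|\mathcal B|=O(n^{3/4}L)$.

Let $\mathcal G$ consist of the steps outside $\mathcal B$ that select from $\mathcal I\setminus\{j\}$. Lemma B.1 and (4) give (3). ∎

### B.3 Proof of the Upper Bound in Theorem 3.3

The stated bound is the positive root of $c(1-\rho)=\rho(1-c^2)$. Fix any larger $c<1$. Choose $\gamma\in(\rho,1)$ and $\beta>0$ such that
$$\kappa:=\frac{\gamma(1-c^2)+\beta}{1-\gamma}<c.$$
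Put $Y=\sqrt{\beta n}$, and draw samples of three types:

| Type | Vector | Probability |
|---|---|---|
| $+$ | $f-(1-c)e_0/Y$ | $\gamma(1+c)/2$ |
| $-$ | $f-(1+c)e_0/Y$ | $\gamma(1-c)/2$ |
| $0$ | $\kappa e_0/Y$ | $1-\gamma$ |

Let $x_t=\langle y_t,e_0\rangle/Y$. Then $x_0$ has mean 1 and variance $O(1/n)$. W.h.p., $|x_0-1|\le n^{-1/3}$, the fresh vectors are distinct, and each type count is within $n^{2/3}$ of its mean. We show by induction that DivBS selects only types $\pm$ and that $|x_t-1|\le n^{-1/3}$. Assume this holds up to time $t<k$.

**Both types remain available.** Put $s_\pm=1-(1\mp c)x_t=\pm c+O(n^{-1/3})$. Write $P_{S_t}\sigma=\sum_{i\in S_t}b_iu_i$. For a selected sample of type $\pm$, the equation $\langle u_i,y_t\rangle=0$ reads $b_i=s_\pm$. If $k_\pm$ samples of each type have been selected, the $e_0$ coordinate gives
$$k_+(1-c)s_++k_-(1+c)s_-=Y^2(x_t-x_0)=O(n^{2/3}).$$
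Hence $k_\pm=t(1\pm c)/2+O(n^{2/3})$. Since $\gamma>\rho$, neither type is exhausted.

**The selection moves $x_t$ toward 1.** Unselected samples of the three types have inner products $s_+$, $s_-$ and $\kappa x_t$ with $y_t$. Type 0 loses because $\kappa<c$. Also $|s_+|-|s_-|=2(1-x_t)$. So DivBS takes type $+$ if $x_t<1$ and type $-$ if $x_t>1$. In either case $a_t=1+O(1/n)$, and
$$x_{t+1}-x_t=\frac{s_\pm(1\mp c)\,\|e_0-P_{S_t}e_0\|^2}{a_tY^2}.$$
This has size $O(1/n)$ and points toward 1 when $x_t\ne1$, which completes the induction.

Every step gains $c^2+o(1)$, so $v(S)^2=(c^2+o(1))k$. One sample of type 0 and $k-1$ samples of types $\pm$ span $k-1$ fresh vectors, so $(v^*)^2\ge k-1$. Thus $\alpha_{\rm DivBS}(\rho)\le c$. ∎

### B.4 Proof of Theorem 3.6(a) and Proposition 3.7

**The seeds make the batch flat.** Put $Q=\mathrm{Id}-P_{\{1,\dots,h\}}$ and $x_i=Qu_i$. Let $\mathcal I$ now consist of the indices $i>h$ that are not far. By Lemma B.1, w.h.p. every index outside $\mathcal I$ is a seed. For $i\in\mathcal I$ we have $\|x_i\|\le\|u_i-u_1\|\le1$.

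We use the column-sampling argument of Drineas et al. (2006). With $\Delta_i=u_i-u_1$, let
$$C_0=\mathbb E\big[\Delta_2\Delta_2^\top\mathbf 1\{\|\Delta_2\|\le1\}\mid u_1\big],$$
and let $\widehat C_0$ be the corresponding average over $i=2,\dots,h$. Then $Q\widehat C_0Q=0$ and $\mathbb E\|C_0-\widehat C_0\|_F^2\le1/(h-1)$. So $\|QC_0Q\|_F\le n^{-1/4}$ w.h.p.

Condition on $\mathcal I$ and on all samples outside it. The $x_i$, $i\in\mathcal I$, are i.i.d. with second moment $C\preceq2QC_0Q$, so they are flat. Applying Lemma B.2 to $Q\sigma$ gives
$$A:=\sum_{i\in\mathcal I}\|x_i\|^2\le(1+o(1))R_0,\qquad n\operatorname{tr}C\le(1+o(1))R_0.\tag{5}$$

**Proof of Theorem 3.6(a).** After seeding, $a_t\le\omega_{i_t}^2$, $\omega_i\le\|x_i\|$ and $\langle u_i,y_t\rangle=\langle x_i,y_t\rangle$. By (1) and the selection rule,
$$|\langle x_i,y_t\rangle|\le\|x_i\|\sqrt{R_t-R_{t+1}}\quad(i\in\mathcal I),\qquad R_t=\sum_{i\in\mathcal I\setminus S_t}\langle x_i,y_t\rangle.\tag{6}$$
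Thus $R_t^2\le(n-t)A\,(R_t-R_{t+1})$. Unless the residual vanishes, summing over $2h\le t<k$ gives $1/R_k\ge(1+\ell-o(1))/R_0$. This is the claim. ∎

**Proof of Proposition 3.7.** Seeded Uniform selects all of $\mathcal T=\mathcal I\cap\{1,\dots,k-h\}$, and $\rho':=|\mathcal T|/|\mathcal I|\to\rho$. Let $\xi_1$ and $\xi_2$ be the centered sums of the $x_i$ over $\mathcal T$ and $\mathcal I\setminus\mathcal T$. Put
$$\eta=\frac1{\rho'}\sum_{i\in\mathcal T}x_i-\sum_{i\in\mathcal I}x_i=\Big(\frac1{\rho'}-1\Big)\xi_1-\xi_2.$$
Then $\sigma+\eta$ lies in the selected span.

Write $Q\sigma=b+\xi_1+\xi_2$, where $b$ is fixed by the conditioning. By Lemma B.2, up to errors $o(R_0)$, these three vectors are pairwise orthogonal, $\|\xi_1\|^2=\rho A$, and $\|\xi_2\|^2=(1-\rho)A$. Hence $\langle\eta,\sigma\rangle=o(R_0)$ and $\|\eta\|^2=A(1-\rho)/\rho+o(R_0)$. By (5),
$$v(S)^2\ge\frac{\langle\sigma,\sigma+\eta\rangle^2}{\|\sigma+\eta\|^2}\ge(\rho-o(1))R_0.$$

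For the converse, draw $f$ with probability $\rho/2$ and $f/n$ otherwise. Then $(v^*)^2=(\rho/2+o(1))n$ and $v(S)^2=(\rho^2/2+o(1))n$. ∎

### B.5 Proof of Theorem 3.6(b)

Keep the notation and conditioning of B.4. Put
$$\vartheta=\rho\log(10e/\rho),\qquad\delta=\vartheta^{1/10},$$
and take $\rho$ small enough that $\delta\le\frac12$. Note that $\sqrt\rho<\delta$.

Let $g=v(S)$. We need only consider outcomes with $g\le2\sqrt{\rho R_0}$, because $v^*\le\sqrt{R_0}$. We do not condition on this event. It is used only in deterministic inequalities.

On this event the run does not stop early, so at least $k'=k-2h$ steps follow the seeds. One of them gains at most $g^2/k'$. By (6), the residual $y$ at that step satisfies
$$\|\sigma-y\|\le g,\qquad|\langle x_i,y\rangle|\le\frac{g\|x_i\|}{\sqrt{k'}}\quad(i\in\mathcal I),\qquad R_0-g^2\le\frac g{\sqrt{k'}}\sum_{i\in\mathcal I}\|x_i\|.\tag{7}$$

**Step 1: Isolating the noise.** Let $\bar a=\operatorname{tr}C+L^{-5}$ and $\lambda=\bar a/\delta^2$. By (5) and Lemma B.1, $n\bar a\le(1+o(1))R_0$.

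Each $i\in\mathcal I$ has $\|x_i\|^2>\lambda$ with probability at most $\delta^2$. Condition on the set of such indices and on their samples. The other $x_i$ are i.i.d. with second moment $C'\preceq2C$, so they remain flat. Let $\mathcal I_0$ be the first $m=\lceil\delta^2n\rceil$ of them, and $\mathcal I_1$ the rest. Put $M=\sum_{i\in\mathcal I_0}x_ix_i^\top$. Since $\lambda\ge L^{-5}$, Lemma B.2(3) gives
$$\|M-mC'\|_F^2\le2m\lambda^2.\tag{8}$$

Now condition also on the samples in $\mathcal I_0$. Let $\xi$ be the centered sum of the $x_i$ over $\mathcal I_1$. Then $Q\sigma=b+\xi$ with $b$ fixed, and Lemma B.2 gives
$$\|b\|^2+\|\xi\|^2\le(1+o(1))R_0.\tag{9}$$
Moreover, $|\mathcal I\setminus\mathcal I_1|\le(2\delta^2+o(1))n$ and $\sum_{\mathcal I_1}\|x_i\|^2=\|\xi\|^2+o(R_0)$. Cauchy–Schwarz on each of the two index sets yields
$$\sum_{i\in\mathcal I}\|x_i\|\le\sqrt n\,\big(\|\xi\|+2\delta\sqrt{R_0}\big).$$
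By (7),
$$g\ge\frac{(\sqrt\rho-o(1))(1-4\rho)R_0}{\|\xi\|+2\delta\sqrt{R_0}}.\tag{10}$$

It remains to show that an optimal set $S^*$ captures little of $\xi$. We split $\xi=H\xi+J\xi$ using the fixed contractions
$$H=M(M+\lambda\,\mathrm{Id})^{-1},\qquad J=\mathrm{Id}-H.$$

**Step 2: $H\xi$ is short.** Since $H^2\preceq M/\lambda$, (7) gives $\|Hy\|^2\le mg^2/k'$. Thus
$$\|H\sigma\|\le g+g\sqrt{m/k'}\le(4\delta+o(1))\sqrt{R_0}.$$
Also $H=HQ$, so $H\sigma=Hb+H\xi$. Applying Lemma B.2(2) to the vectors $Hx_i$ gives
$$\|H\xi\|\le5\delta\sqrt{R_0}.\tag{11}$$

**Step 3: $J\xi$ is spread over many directions.** The matrix $JMJ$ has rank at most $m$ and eigenvalues at most $\lambda/4$. By (8), the second moment $\Gamma=JC'J$ of $Jx_i$ satisfies
$$\|\Gamma\|_F\le\|C'-M/m\|_F+\frac{\|JMJ\|_F}m\le\frac{2\lambda}{\delta\sqrt n}.\tag{12}$$
Lemma B.2(3) then gives $\|\sum_{\mathcal I_1}Jx_ix_i^\top J\|_F\le4\lambda\sqrt n/\delta$.

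For $i\in\mathcal I_1$, draw conditionally independent copies $u_i'$ of the $u_i$, and define $x_i'$ and $\xi'$ from them. Let $Z$ have columns $J(x_i-x_i')$. Since $ZZ^\top\preceq2\sum_{\mathcal I_1}J(x_ix_i^\top+x_i'x_i'^\top)J$, w.h.p.
$$\|ZZ^\top\|_F\le\Phi:=16\lambda\sqrt n/\delta.\tag{13}$$

**Step 4: No subset captures $J\xi$.** Put $s=\lceil\vartheta n\rceil$ and $\Psi^2=\sqrt s\,\Phi$. Since $\sqrt\vartheta=\delta^5$, we have $\Psi^2=(16+o(1))\delta^2n\bar a$.

Let $\mathcal V$ be the family of subspaces spanned by at most $k$ vectors from the batch and the copies. Choose a $\frac12$-net of size at most $5^k$ in the unit sphere of each. Altogether there are at most $(10en/k)^k\le e^s$ net points.

Swapping $u_i$ with $u_i'$ preserves the joint law, the family $\mathcal V$ and the matrix $ZZ^\top$. We may therefore fix the pairs, assume (13), and replace $J(\xi-\xi')$ by $Z\epsilon$, where $\epsilon$ has independent uniform signs. Let $\Pi$ project onto the top $s$ eigenvectors of $ZZ^\top$.

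- The variable $\|\Pi Z\epsilon\|^2$ has mean at most $\sqrt s\,\Phi$ and variance at most $2\Phi^2$. It is at most $2\Psi^2$ except with probability $2/s$.
- We have $\|(\mathrm{Id}-\Pi)Z\|_{\rm op}^2\le\Phi/\sqrt s$. By Hoeffding's inequality, a given net point has inner product above $2\Psi$ with $(\mathrm{Id}-\Pi)Z\epsilon$ with probability at most $e^{-2s}$. So, except with probability $e^{-s}$, the projection of this vector onto every $V\in\mathcal V$ has norm at most $4\Psi$.

Hence w.h.p. $J(\xi-\xi')$ has projection of norm at most $6\Psi$ onto every $V\in\mathcal V$, including the span of $S^*$.

The set $S^*$ is determined by the original batch, so it is conditionally independent of the copies. By Lemma B.2(1) and (12),
$$\|P_{S^*}J\xi'\|^2\le n\operatorname{tr}(P_{S^*}\Gamma)+O(n^{4/5})\le n\sqrt k\,\|\Gamma\|_F+O(n^{4/5})\le\Psi^2.$$
Therefore
$$\|P_{S^*}J\xi\|\le7\Psi\le29\delta\sqrt{R_0}.\tag{14}$$

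**Step 5: Conclusion.** The seeds are selected, so $\|\sigma-Q\sigma\|\le g\le2\delta\sqrt{R_0}$. With (11) and (14), this gives $v^*\le\|b\|+36\delta\sqrt{R_0}$. By (9), $\|b\|\,\|\xi\|\le(\frac12+o(1))R_0$. Dividing (10) by the bound on $v^*$,
$$\frac g{v^*}\ge\frac{(\sqrt\rho-o(1))(1-4\rho)}{\frac12+O(\delta)}=2\sqrt\rho\,(1-O(\delta)).\qquad∎$$

### B.6 Proof of Theorem 3.5

We use two published results.

**Lemma B.3 (Guruswami & Raghavendra, 2009).** *For every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish the following cases for a system of $N$ linear equations with integer coefficients. YES: some assignment violates at most $\varepsilon N$ equations. NO: every real assignment violates at least $(1-\varepsilon)N$.*

**Lemma B.4 (Edmonds, 1965).** *A finite family of vectors can be partitioned into $D$ linearly independent subfamilies if and only if $|X|\le D\operatorname{rank}X$ for every subfamily $X$.*

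**Step 1: A spanning problem.** Take a system $Ax=b$ as in Lemma B.3, repeating equations to make $N$ large. Compute a rational $N\times N$ matrix $G$ with $\ker G=\operatorname{range}A$. If $Gb=0$, answer YES. Otherwise, note that the solutions of $Gw=Gb$ are exactly the residuals $w=b-Ax$.

Change coordinates so that $Gb=e_1$, and clear denominators in the columns. This gives integer vectors $g_1,\dots,g_N$. The fewest of them that span $e_1$ number at most $\varepsilon N$ in the YES case, and at least $(1-\varepsilon)N$ in the NO case.

Set
$$n=N^2,\quad\gamma=\frac\rho{1-2\varepsilon},\quad q=\frac\rho{1-\gamma},\quad m=(1-\gamma)n,\quad D=\Big\lfloor\frac k{(1-\varepsilon)N}\Big\rfloor+1.$$
Here $\varepsilon<\frac14$ is rational and small enough that $0<q<1$.

**Step 2: Making the instance survive sampling.** Let $\phi_1,\dots,\phi_D$ be the standard basis of $\mathbb R^D$, and put $e_0=e_1\otimes\phi_1$. With probability $\gamma$, a sample is a *gadget* $g_j\otimes w$, where $j$ is uniform and $w$ is uniform in $\{1,\dots,4^n\}^D$. We call $g_j$ its left factor. The left factor of $e_0$ is $e_1$.

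We claim that w.h.p. the following holds.

> $(*)$ A subfamily of the sampled gadgets and $e_0$ is linearly independent whenever its left factors can be partitioned into $D$ independent classes.

Fix such a subfamily, and number the classes so that $e_0$, if present, is in the first. Setting $w=\phi_c$ on class $c$ makes the vectors independent. Some maximal minor is therefore a nonzero polynomial of degree at most $n$ in the $w$'s. By the Schwartz–Zippel lemma, it vanishes with probability at most $n4^{-n}$. A union bound over $2^{n+1}$ subfamilies proves the claim.

*YES case.* Each $j$ is drawn $\gamma N$ times on average, and $D\le\rho N/(1-\varepsilon)+1$. By Chernoff's bound, w.h.p. every $j$ is drawn at least $D$ times. By $(*)$, any $D$ draws of a nonzero $g_j$ span $g_j\otimes\mathbb R^D$. So $e_0$ is spanned by at most $\varepsilon ND\le2\varepsilon k$ gadgets.

*NO case.* Let $T$ be a minimal family of gadgets that spans $e_0$. Then $T\cup\{e_0\}$ is minimally dependent. By $(*)$ and Lemma B.4, it has a subfamily $X$ with $|X|>Dr_X$, where $r_X$ is the rank of the left factors of $X$. This subfamily lies in a space of dimension $Dr_X$, so it is dependent and must equal $T\cup\{e_0\}$. The left factors of $T$ span $e_1$, so $r_X\ge(1-\varepsilon)N$. Hence $|T|\ge Dr_X>k$.

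**Step 3: Hiding $e_0$.** Multiply the $e_0$ coordinate of each gadget by $W^{-2}$ and its other coordinates by $W^{-1}$. This does not change which families span $e_0$.

Suppose a family does not span $e_0$. By Cramer's rule, before scaling it is orthogonal to some $e_0+p$ with $p\perp e_0$, where $\log(1+\|p\|)$ is bounded by a fixed polynomial in the input size. After scaling, it is orthogonal to $e_0+p/W$. Choose $W$, of polynomial bit length, so that always $\|p\|/W\le1/n$ and every scaled gadget has norm at most $1/n$.

With the remaining probability $1-\gamma$, draw a *bulk* sample $f+ze_0$, where $z=1/\lceil\sqrt m\rceil$. W.h.p. there are $m+o(n)$ bulk samples, their fresh vectors $f_i$ are distinct, and
$$\sigma=\sqrt m\,e_0+\sum_{\rm bulk}f_i+o(\sqrt n),\qquad\|\sigma\|^2=2m+o(n).$$

**Step 4: The gap.** In the YES case, span $e_0$ with gadgets and spend the rest of the budget on bulk samples. This gives
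$$(v^*)^2\ge m\big(1+(1-2\varepsilon)q\big)-o(n).\tag{15}$$

In the NO case, take any $S$ with $|S|\le k$. Suppose it has $xm$ bulk samples, so that $x\le q$. Take $p$ for its gadgets as in Step 3, and put $\beta=(1-x)/(1+x)$. The vector
$$y=\beta\Big(\frac{e_0+p/W}z-\sum_{{\rm bulk}\,\cap\,S}f_i\Big)+\sum_{{\rm bulk}\,\setminus\,S}f_i$$
is orthogonal to every selected sample. Both $\langle y,\sigma\rangle$ and $\|y\|^2$ equal $2m\beta+o(n)$. Hence
$$\|\sigma-P_S\sigma\|^2\ge2\langle y,\sigma\rangle-\|y\|^2=2m\beta-o(n).$$
Uniformly in $S$, therefore,
$$v(S)^2\le\frac{4mq}{1+q}+o(n).\tag{16}$$

As $\varepsilon\to0$, we have $q\to\rho/(1-\rho)$, and the ratio of the leading terms of (16) and (15) tends to $4\rho(1-\rho)$. Suppose an algorithm has ratio above $2\sqrt{\rho(1-\rho)}$, and fix $\varepsilon$ small enough. Then w.h.p. its value $v(S)^2$ on YES instances exceeds the bound (16) by $\Omega(n)$.

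The batch can be sampled in polynomial time up to negligible error, and $v(S)^2$ can be computed exactly. Comparing it with a threshold decides the problem of Lemma B.3 with bounded error. ∎

## C Limitation and Future Work

These results concern the selection objective in the worst case over distributions. They do not address test accuracy or contradict the experiments of Hong et al. Except for Proposition 3.4, they are asymptotic in the batch size. They transfer to sampling without replacement when the dataset is much larger than $n^2$, since the two sampling laws are then close in total variation.

The ratios are sharp as $\rho\to0$, but we have not determined them at a fixed budget. The error term in Theorem 3.6(b) decays slowly. At practical budgets our best explicit guarantee is $\sqrt\rho$, against an upper bound of $2\sqrt{\rho(1-\rho)}$. Closing this gap, and the smaller one in Theorem 3.3, remains open.
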